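# Implicit sweeping processes with degenerate viscosity: sharp conditions for solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit sweeping process $-\dot u\in {\rm N}_{C(t)}(A\dot u+Bu)$ in a Hilbert space when the viscosity $A$ and the elasticity $B$ are only positive semidefinite. We prove that it is solvable for every absolutely continuous moving convex set if and only if $A+B$ is coercive and $A$ is either zero or Fredholm. For every other pair with $A+B$ coercive, we find the exact integrability required of the speed of the moving set. It is $L\log L$ if the set may change its shape, and $L(\log L)^{1/2}$ if the set is only translated. The results apply to quasistatic variational inequalities, and in particular to the frictional contact of a body which is partly elastic and partly viscous.

**Keywords** Moreau's sweeping process, degenerate viscosity, evolution variational inequalities, Zygmund classes, quasistatic frictional contact.

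**AMS subject classifications** 34G25, 47J20, 49J40, 42B25, 74M10.

## 1 Introduction

Let $C(t)$, $t\in[0,T]$, be a moving closed convex subset of a Hilbert space $H$. The sweeping process, which originates in Moreau's work on elastoplasticity, is the problem
$$-\dot u(t)\in {\rm N}_{C(t)}(u(t))\quad\text{a.e.},\qquad u(0)=u_0\in C(0).\tag{1.1}$$
It has a unique absolutely continuous solution whenever $C$ is absolutely continuous for the Hausdorff distance $d_H$ [13]. Adly and Haddad [1] introduced the implicit variant
$$-\dot u(t)\in {\rm N}_{C(t)}\big(A\dot u(t)+Bu(t)\big)\quad\text{a.e.},\qquad u(0)=u_0.\tag{1.2}$$
In contact mechanics, $A\dot u$ is the viscous stress, $Bu$ is the elastic stress, and $C(t)$ is the set of admissible stresses. This set moves for two reasons:

- a change of the load translates it;
- a change of the friction bound deforms it.

A *solution* of (1.2) will always be a function in $W^{1,1}(0,T;H)$. We work under the following assumptions.

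$(\mathcal{SP}_1)$ The operators $A,B:H\to H$ are linear, bounded, symmetric and positive semidefinite.

$(\mathcal{SP}_2)$ The sets $C(t)$ are nonempty, closed and convex, $Bu_0\in C(0)$, and there is a nonnegative $m\in L^1(0,T)$, called a *speed* of $C$, such that
$$d_H(C(t),C(s))\le\int_s^t m\qquad(0\le s\le t\le T).$$

We call $C$ a *translation* if $C(t)=C_0+f(t)$ with $f\in W^{1,1}(0,T;H)$. In that case we take $m=\|\dot f\|$.

Assumption $(\mathcal{SP}_2)$ suffices for well-posedness when $A=0$ and $B=I$, by [13]. It also suffices when $A$ is coercive, by [1]. Does it suffice between these two extremes, when only some of the motions of the system are viscous? We show that in general it does not, and we determine what must replace it. Coercivity of $A+B$ is necessary. Under that condition, the optimal requirement on $m$ is as follows.

| Viscosity $A$ | Translations | General moving sets |
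|---|---|---|
| zero or Fredholm | $L^1$ | $L^1$ |
| any other | $L(\log L)^{1/2}$ | $L\log L$ |

For instance, in infinite dimension a viscosity of rank one, however small, destroys Moreau's existence theorem.

The developments of (1.2) in [2, 6, 10] keep $A$ coercive. In finite dimension, a semidefinite operator inside the normal cone is allowed in [15], under qualification and range conditions involving the moving set. For $B=I$, problem (1.2) can be read as the gradient flow of a time-dependent convex function. The classical theory of such flows [11, 16] asks for a square-integrable speed. For a fixed convex function, Brezis [3] obtains strong solutions for square-integrable forcing, and for integrable forcing in finite dimension. None of these results gives the classification or the two thresholds above.

To prove existence, we add a small viscosity and apply F. Riesz's rising sun construction to the viscous dissipation rate. For translations, this leads to a weighted inequality in the spirit of Fefferman and Stein [8]. For Fredholm operators, we use the length estimate of Manselli and Pucci [12], relaxed as in [7]. There we absorb an error term in an additional coordinate, a device for which we claim no novelty. The counterexample for translations is a quantitative form of the known failure of maximal $L^1$-regularity for linear parabolic equations (see [9]). The counterexample for general sets is nonlinear and uses a polytope with independently moving vertices.

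Section 2 collects the tools. Section 3 contains the main theorem and its proof. Section 4 treats variational inequalities and a contact problem.

## 2 Notation and preliminaries

The space $H$ is real and separable. For a nonempty closed convex set $C$, we write ${\rm P}_C$ for the projection and ${\rm N}_C$ for the normal cone. Thus $-z\in{\rm N}_C(w)$ means that $w\in C$ and that $w$ minimizes $\langle z,\cdot\rangle$ on $C$.

A symmetric operator $A\ge0$ is *Fredholm* if it has finite-dimensional kernel and closed range. It is then coercive on $(\ker A)^\perp$. Conversely, if its quadratic form is coercive on some closed subspace of finite codimension, then $A$ is Fredholm.

We write $|S|$ for Lebesgue measure and $x_+=\max(x,0)$. A function $m\ge0$ belongs to $L(\log L)^\alpha$ if $\int_0^T m\log^\alpha(e+m)<\infty$. Integrals without limits are over $[0,T]$.

We shall twice use the following elementary fact. The running minimum of an absolutely continuous function $g$ is absolutely continuous. It is locally constant where it differs from $g$, and its derivative is $\dot g$ almost everywhere on the set where it equals $g$.

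**Lemma 2.1** (Moreau [13]). *Let $C$ have nonempty closed convex values and speed $m\in L^1$. Then (1.1) has a solution, and $\|\dot u\|\le m$ a.e. Solving forward and backward in time, one obtains through each $x\in C(s)$ an absolutely continuous selection $c$ of $C$ on $[0,T]$ with $c(s)=x$ and $\|\dot c\|\le m$.*

**Lemma 2.2** (Adly and Haddad [1, Theorem 3.1]). *If $(\mathcal{SP}_1)$ and $(\mathcal{SP}_2)$ hold and $A$ is coercive, then (1.2) has a Lipschitz solution.*

We also need two classical theorems, due to Dunford and to Hardy and Littlewood.

**Lemma 2.3.**

(i) *A bounded, uniformly integrable sequence in $L^1(0,T;H)$ has a weakly convergent subsequence.*

(ii) *If $\omega\in L\log L$, then $\mathcal M\omega(t):=\sup_{0\le s<t}\frac1{t-s}\int_s^t\omega$ is integrable on $(0,T)$.*

The last lemma is essentially contained in [7, Section 3] and goes back to [12]. We prove the form that we need.

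**Lemma 2.4.** *Let $\gamma:[t_-,t_+]\to\mathbb R^n$ be absolutely continuous. Suppose that, whenever $s\le t_1\le t_2$,*
$$\langle\gamma(t_1)-\gamma(s),\gamma(t_2)-\gamma(s)\rangle\ge-\frac1{2n}\|\gamma(t_1)-\gamma(s)\|\,\|\gamma(t_2)-\gamma(s)\|.$$
*Then the length of $\gamma$ is at most $c_n\operatorname{diam}\gamma$, where $c_n$ depends only on $n$.*

*Proof.* For a unit vector $\theta$, let $Z_\theta$ be the set of $s$ such that $\langle\theta,\gamma(s)\rangle=\min_{t\ge s}\langle\theta,\gamma(t)\rangle$. This minimum is nondecreasing in $s$, so
$$\int_{Z_\theta}\langle\theta,\dot\gamma\rangle_+\le\operatorname{diam}\gamma.\tag{2.1}$$

Fix $s<t_+$ at which $\dot\gamma(s)$ exists and is nonzero. Let $\Sigma$ be the closure of the set of directions of the nonzero vectors $\gamma(t)-\gamma(s)$, $t>s$. It contains the direction of $\dot\gamma(s)$. Let $p$ be the point of least norm of $\operatorname{conv}\Sigma$. By Carathéodory's theorem, $p$ is a convex combination of $n+1$ points of $\Sigma$, with weights $\alpha_i$. Hence
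$$\|p\|^2\ge\sum\alpha_i^2-\frac1{2n}\Big(1-\sum\alpha_i^2\Big)\ge\frac1{2(n+1)}=:4\eta^2 .$$
Since $\langle p,\cdot\rangle\ge\|p\|^2$ on $\Sigma$, every unit vector $\theta$ within distance $\eta$ of $p/\|p\|$ satisfies $\langle\theta,\cdot\rangle\ge\eta$ on $\Sigma$. For all these $\theta$ we have $s\in Z_\theta$ and $\langle\theta,\dot\gamma(s)\rangle\ge\eta\|\dot\gamma(s)\|$. Integrating (2.1) over the unit sphere gives the result. ∎

## 3 Main result

**Theorem 3.1.** *Assume $(\mathcal{SP}_1)$.*

(i) *If $A+B$ is not coercive, there is $x\in H$ such that (1.2) has no solution for $C(t)=\{tx\}$ and $u_0=0$. If $A+B$ is coercive, (1.2) has at most one solution.*

(ii) *Let $A+B$ be coercive and let $(\mathcal{SP}_2)$ hold. Then (1.2) has a solution in each of the following cases:*

- (a) *$m\in L\log L$;*
- (b) *$C$ is a translation and $m\in L(\log L)^{1/2}$;*
- (c) *$A=0$ or $A$ is Fredholm.*

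(iii) *Let $A+B$ be coercive, and let $A$ be neither zero nor Fredholm. Let $\alpha\in\{1,\frac12\}$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with*
$$\liminf_{\sigma\to\infty}\frac{\Phi(\sigma)}{\sigma(\log\sigma)^\alpha}=0.\tag{3.1}$$
*Then there are data satisfying $(\mathcal{SP}_2)$ and $\int\Phi(m)<\infty$ for which (1.2) has no solution. If $\alpha=\frac12$, then $C$ can be chosen to be a translation of a cone.*

*Proof.* There are eight steps. Step 1 proves (i), Steps 2 to 5 prove (ii), and Steps 6 to 8 prove (iii).

**Step 1. Coercivity, uniqueness and normalization.** If $u$ solves (1.2) with $C(t)=\{tx\}$ and $u_0=0$, then $Au(T)+B\int u=T^2x/2$. If this is possible for every $x$, the map $(y,z)\mapsto Ay+Bz$ is onto. Its adjoint is then bounded below, so for some $c>0$ and all $y$,
$$c\|y\|^2\le\|Ay\|^2+\|By\|^2\le\max(\|A\|,\|B\|)\,\langle(A+B)y,y\rangle .$$
Thus $A+B$ is coercive.

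Let $v$ be the difference of two solutions on an interval $[0,T']$. Monotonicity of the normal cone gives
$$\int_0^t\langle A\dot v,\dot v\rangle+\tfrac12\langle Bv(t),v(t)\rangle\le0 .$$
Hence $Av=Bv=0$, and $v=0$ if $A+B$ is coercive. This proves (i).

From now on $A+B$ is coercive. With $S=(A+B)^{1/2}$, replace $u$, $C$, $A$, $B$ by
$$S(u-u_0),\qquad S^{-1}(C-Bu_0),\qquad S^{-1}AS^{-1},\qquad S^{-1}BS^{-1}.$$
This preserves (1.2), translations and the Fredholm property. It changes speeds by at most a constant factor, and (3.1) is unaffected when $\Phi$ is replaced by $\Phi(c\,\cdot)$. We may therefore assume
$$A+B=I,\qquad u_0=0\in C(0).\tag{3.2}$$
In particular, the case $A=0$ is Lemma 2.1.

**Step 2. Approximate solutions and comparison curves.** For $0<\varepsilon<1$, put $A_\varepsilon=A+\varepsilon B$ and $B_\varepsilon=I-A_\varepsilon$. Then $\varepsilon I\le A_\varepsilon\le I$. Let $u_\varepsilon$ be the Lipschitz solution given by Lemma 2.2 for this pair. Until the end of Step 4 we write $u$ for $u_\varepsilon$.

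Test the inclusion with a selection $c$ from Lemma 2.1 such that $c(0)=0$, and integrate by parts:
$$\int_0^t\langle A_\varepsilon\dot u,\dot u\rangle+\tfrac12\langle B_\varepsilon u(t),u(t)\rangle\le\int_0^t\langle c,\dot u\rangle\le2\|m\|_1\|u\|_\infty .$$
Since $\langle A_\varepsilon u(t),u(t)\rangle\le T\int_0^t\langle A_\varepsilon\dot u,\dot u\rangle$, it follows that
$$\|u\|_\infty\le2(T+2)\|m\|_1,\qquad\int\langle A_\varepsilon\dot u,\dot u\rangle\le4(T+2)\|m\|_1^2.\tag{3.3}$$

If $A$ is Fredholm, let $\beta\in(0,1]$ be a coercivity constant of $A$ on $(\ker A)^\perp$. Otherwise let $\beta=1$. Set
$$\rho=\beta^{-1}\|A_\varepsilon\dot u\|,\qquad\mu=m+\rho,\qquad V(t)=\int_0^t\mu .$$
By (3.3), $\rho$ is bounded in $L^2$ independently of $\varepsilon$. The functions $\mu$ are therefore uniformly integrable.

The set $D(t)=C(t)+A_\varepsilon u(t)$ has speed $\mu$, and
$$-\dot u\in{\rm N}_{D(t)}(u+A_\varepsilon\dot u)\quad\text{a.e.}\tag{3.4}$$
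Let $\varphi(x)=\frac12\langle A_\varepsilon^{-1}x,x\rangle$ and
$$E(t)=\min_{c\in D(t)}\varphi(c-u(t)).$$
The function $\sqrt{2E}$ is the distance from $u$ to $D$ in an equivalent norm. So $E$ is absolutely continuous, and $E(0)=0$. At each time where (3.4) holds, convexity gives, for $c\in D(t)$ and $x\in H$,
$$\varphi(c-x)\ge\varphi(A_\varepsilon\dot u)+\langle\dot u,c-x-A_\varepsilon\dot u\rangle\ge\varphi(A_\varepsilon\dot u)+\langle\dot u,u-x\rangle .$$
Taking $x=u$ shows that $E=\varphi(A_\varepsilon\dot u)=\frac12\langle A_\varepsilon\dot u,\dot u\rangle$ at these times.

Fix $s\in[0,T]$. Let $c$ be a selection of $D$ with $\|\dot c\|\le\mu$ such that $c(s)$ attains the minimum defining $E(s)$. Define the comparison curve
$$\xi_s(t)=u(s)+c(t)-c(s).$$
Then $\varphi(c(t)-\xi_s(t))=E(s)$ for all $t$. Hence, for every $s$ and every $t$ at which (3.4) holds,
$$E(t)-E(s)\le\langle\dot u(t),\xi_s(t)-u(t)\rangle.\tag{3.5}$$
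The right-hand side is at most $\langle\dot u(t),u(s)-u(t)\rangle+\|\dot u(t)\|\,|V(t)-V(s)|$. Dividing by $t-s$ and letting $s\uparrow t$, we get
$$\dot E\le\mu\|\dot u\|-\|\dot u\|^2\quad\text{a.e.}\tag{3.6}$$
For $d_s=\|u-\xi_s\|$, inequality (3.5) also gives
$$d_s\dot d_s+E-E(s)\le\mu d_s\quad\text{a.e.}\tag{3.7}$$
As $\dot d_s=0$ a.e. on $\{d_s=0\}$, we conclude that
$$\dot d_s\le\mu\quad\text{a.e. on }\{E\ge E(s)\}.\tag{3.8}$$

**Step 3. A rising sun decomposition.** Put $R(0)=0$ and
$$R(t)=\sup_{0\le s<t}\left(\frac{(E(t)-E(s))_+}{t-s}\right)^{1/2},\qquad U_\lambda=\{R>\lambda\}\quad(\lambda>0).$$
Then $U_\lambda$ is the relatively open set on which $E$ exceeds
$$G(t):=\min_{s\le t}\big(E(s)+\lambda^2(t-s)\big).$$
Note that $G(t)-\lambda^2t$ is the running minimum of $E(t)-\lambda^2t$. On a component of $U_\lambda$ with endpoints $t_-<t_+$, we therefore have
$$E(t)-E(t_-)\ge\lambda^2(t-t_-).\tag{3.9}$$
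By (3.8), $d_{t_-}\le V-V(t_-)$ on this component. Consequently
$$\|u(t)-u(t_-)\|\le2\big(V(t)-V(t_-)\big)\qquad(t_-\le t\le t_+).\tag{3.10}$$
Integrating (3.7) with $s=t_-$ gives
$$\tfrac12\lambda^2(t_+-t_-)^2\le\int_{t_-}^{t_+}\mu\,(V-V(t_-))=\tfrac12\big(V(t_+)-V(t_-)\big)^2 .$$
Taking square roots and summing over the components, we obtain
$$\lambda|U_\lambda|\le\int_{U_\lambda}\mu.\tag{3.11}$$
In particular $R$ is finite a.e.

Let $h=(\|\dot u\|-\mu)_+$. Where $h>0$, (3.6) gives $\dot E\le-h^2$. Also $\dot E\le R^2$ a.e. Thus $\dot E\le R^2-h^2$ a.e. Now $\dot G=\lambda^2$ on $U_\lambda$, $\dot G=\dot E$ a.e. outside $U_\lambda$, and $G(T)\ge0=G(0)$. Therefore
$$\int_{\{R\le\lambda\}}h^2\le\int\min(R,\lambda)^2.\tag{3.12}$$
It follows that $|\{h>\lambda\}|\le2\lambda^{-2}\int\min(R,\lambda)^2$. Integration over $\lambda>L$ yields
$$\int(h-L)_+\le4\int R\min(1,R/L).$$
So if the functions $R$ are uniformly integrable as $\varepsilon$ varies, the same is true of $\|\dot u\|\le h+\mu$.

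**Step 4. Uniform integrability of the velocities.**

*Case* (a). By (3.11), $\frac\lambda2|U_\lambda|\le\int_{\{\mu>\lambda/2\}}\mu$. Using $\mu\le2\max(m,\rho)$, we find
$$\int(R-L)_+\le2\int\mu\Big(\log\frac{2\mu}L\Big)_+\le4\int m\Big(\log\frac{4m}L\Big)_++\frac{16}L\int\rho^2 .$$
This tends to zero as $L\to\infty$, uniformly in $\varepsilon$. Step 3 applies.

*Case* (b). Here $D(t)=C_0+F(t)$, with $F=f+A_\varepsilon u$ and $\|\dot F\|\le\mu$. We can take $\xi_s(t)=u(s)+F(t)-F(s)$, and (3.5) becomes
$$E(t)-E(s)\le\Big\langle\dot u(t),\int_s^t(\dot F-\dot u)\Big\rangle.\tag{3.13}$$
Let $\omega=1+m/\sqrt{\log(e+m)}$, and write $\omega(J)=\int_J\omega$. Then $\omega\in L\log L$ and
$$\mu^2/\omega\le2m\sqrt{\log(e+m)}+2\rho^2 .$$
Hence $\int\mu^2/\omega$ is bounded independently of $\varepsilon$.

For $r\in Z:=\{0<R<\infty\}$, choose $i\in\mathbb Z$ with $2^i<R(r)\le2^{i+1}$. Let $s(r)$ be the left endpoint of the component of $U_{2^i}$ containing $r$, and put $J_r=(s(r),r]$. By (3.9),
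$$E(r)-E(s(r))\ge\tfrac14R(r)^2|J_r|.\tag{3.14}$$
Almost every point of $J_r$ belongs to $Z$.

These intervals are nested or disjoint. Indeed, let $r'<r$ be in $Z$. If $r'\in J_r$, then $R(r')>2^i$, so $J_{r'}\subset J_r$. If $r'\notin J_r$, then $J_{r'}\cap J_r=\emptyset$. Define
$$\psi(t)=\int_Z\mathbf 1_{J_r}(t)\,\frac{\dot u(r)}{\omega(J_r)}\,dr .$$
Expanding the square and using the symmetry in $r$ and $r'$, we get
$$\begin{aligned}\int\|\psi\|^2\omega&=\int_Z\int_Z\langle\dot u(r),\dot u(r')\rangle\frac{\omega(J_r\cap J_{r'})}{\omega(J_r)\,\omega(J_{r'})}\,dr'\,dr\\&=2\int_Z\frac1{\omega(J_r)}\Big\langle\dot u(r),\int_{J_r}\dot u\Big\rangle dr .\end{aligned}$$
The same computation with $\|\dot u\|$ in place of $\dot u$ gives at most $2T\|\dot u\|_\infty^2$, because $\omega\ge1$. This justifies Fubini's theorem here and below.

Apply (3.13) with $t=r$ and $s=s(r)$, divide by $\omega(J_r)$, and integrate over $Z$. With (3.14) and $\omega(J_r)\le|J_r|\,\mathcal M\omega(r)$, this gives
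$$\frac14\int\frac{R^2}{\mathcal M\omega}\le\int\langle\psi,\dot F\rangle-\frac12\int\|\psi\|^2\omega\le\frac12\int\frac{\mu^2}\omega .$$
For every measurable $S\subset[0,T]$, the Cauchy–Schwarz inequality now yields
$$\int_SR\le\Big(2\int\frac{\mu^2}\omega\Big)^{1/2}\Big(\int_S\mathcal M\omega\Big)^{1/2}.$$
The function $\mathcal M\omega$ does not depend on $\varepsilon$ and is integrable by Lemma 2.3. Step 3 applies again.

*Case* (c), *with $A$ Fredholm.* Let $\Pi$ be the orthogonal projection onto $\ker A$, and let $n=1+\dim\ker A$. Since $\Pi$ commutes with $A_\varepsilon$ and $A_\varepsilon\ge A$, we have $\|(I-\Pi)\dot u\|\le\rho\le\mu$.

Let $s\le t_1\le t_2$, and put $x_i=u(t_i)-u(s)$ and $\delta_i=V(t_i)-V(s)$. Choose $\tau$ minimizing $E$ on $[s,t_2]$, and put $p=\xi_\tau(s)-u(s)$. By (3.8), $\dot d_\tau\le\mu$ a.e. on $[s,t_2]$. As $d_\tau(\tau)=0$ and $d_\tau(s)=\|p\|$, we obtain
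$$\|x_2-p\|\le2\delta_2,\qquad\|x_1-p\|\le\|p\|+2\delta_1 .$$
The second inequality gives $\langle x_1,p\rangle=\|p\|^2+\langle x_1-p,p\rangle\ge-2\delta_1\|p\|$. Together with the first, this gives
$$\langle x_1,x_2\rangle\ge-2\delta_1(\|x_2\|+2\delta_2)-2\delta_2\|x_1\| .$$
Since $\|x_i-\Pi x_i\|\le\delta_i$, we deduce
$$\langle\Pi x_1,\Pi x_2\rangle+9\delta_1\delta_2\ge-2\delta_1\|\Pi x_2\|-2\delta_2\|\Pi x_1\| .$$
Thus the curve $\gamma=(\Pi u,8nV)$ in $\ker A\times\mathbb R$ satisfies the hypothesis of Lemma 2.4.

On a component of $U_\lambda$, (3.10) bounds the diameter of $\gamma$ by $(4+8n)(V(t_+)-V(t_-))$. Summing over the components gives $\int_{U_\lambda}\|\dot u\|\le c_n'\int_{U_\lambda}\mu$, where $c_n'$ depends only on $n$. Using (3.12) outside $U_\lambda$, we get for every measurable $S$
$$\int_S\|\dot u\|\le c_n'\int_{U_\lambda}\mu+\int_S\mu+\lambda\sqrt{T|S|}.$$
By (3.11), the first term on the right is small for large $\lambda$, uniformly in $\varepsilon$. Once $\lambda$ is fixed, the other two terms are uniformly small when $|S|$ is small. This proves uniform integrability.

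**Step 5. Passage to the limit.** By Lemma 2.3, there are $u\in W^{1,1}(0,T;H)$ with $u(0)=0$ and a sequence $\varepsilon\to0$ such that $\dot u_\varepsilon\rightharpoonup\dot u$ in $L^1$. Then $u_\varepsilon(t)\rightharpoonup u(t)$ for every $t$.

Since $A_\varepsilon^{1/2}\to A^{1/2}$ in norm, $A_\varepsilon^{1/2}\dot u_\varepsilon\rightharpoonup A^{1/2}\dot u$ in $L^1$, and by (3.3) also in $L^2$. Therefore
$$A_\varepsilon\dot u_\varepsilon+B_\varepsilon u_\varepsilon\rightharpoonup w:=A\dot u+Bu\quad\text{in }L^2 .$$
The square-integrable selections of $C$ form a closed convex set, so $w(t)\in C(t)$ a.e. Moreover $\langle\dot u,w\rangle$ is integrable.

For every bounded measurable selection $c$ of $C$, we have
$$\int\|A_\varepsilon^{1/2}\dot u_\varepsilon\|^2+\tfrac12\langle B_\varepsilon u_\varepsilon(T),u_\varepsilon(T)\rangle\le\int\langle\dot u_\varepsilon,c\rangle .$$
Weak lower semicontinuity gives $\int\langle\dot u,w-c\rangle\le0$.

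Let $\hat c(t)={\rm P}_{C(t)}(w(t)-\dot u(t))$. This selection is measurable, and the characterization of the projection gives $\|w-\hat c\|^2\le\langle\dot u,w-\hat c\rangle$. Fix a continuous selection $c_0$. Take $c=\hat c$ where $\|\hat c\|\le L$, and $c=c_0$ elsewhere. Then
$$\int_{\{\|\hat c\|\le L\}}\|w-\hat c\|^2\le\int_{\{\|\hat c\|>L\}}|\langle\dot u,w-c_0\rangle|\longrightarrow0\qquad(L\to\infty).$$
Thus $w=\hat c$ a.e., which means $-\dot u\in{\rm N}_{C(t)}(w)$. Assertion (ii) is proved.

**Step 6. Common scheme of the counterexamples.** Assume (3.2) and the hypotheses of (iii). Choose a unit vector $e_0$ with $a_0=\langle Ae_0,e_0\rangle\in(0,1]$, and put $K_0=3/a_0$.

We construct $C$ and a solution $u$ on consecutive time intervals, called *blocks*. Each block has an integer order $N\ge1$, an intensity $\sigma\ge2K_016^N$, and a size $\ell=4^{-N}$. The solution will be Lipschitz on each block, and the following will hold.

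- (P1) The block lasts at most $2\ell$.
- (P2) On the block $m\le\sigma$, and $m\le K_0$ outside a set of measure at most $22\ell/\sigma$.
- (P3) The length of $u$ on the block is at least $\ell N^\alpha/8$.

Let us check that this suffices. By (3.1), we can choose $\sigma_i$ such that
$$\Phi(\sigma_i)\le2^{-i}\sigma_i(\log\sigma_i)^\alpha,\qquad N_i:=\Big\lfloor\log_{16}\frac{\sigma_i}{2K_0}\Big\rfloor\ge4^i .$$
For $i=i_0,i_0+1,\dots$, use $\lceil4^{N_i}N_i^{-\alpha}\rceil$ blocks of order $N_i$ and intensity $\sigma_i$. The sum of their sizes lies between $N_i^{-\alpha}$ and $2N_i^{-\alpha}\le2^{1-i}$. Take $i_0$ so large that the sum of all sizes is at most $\min(1,T/2)$.

By (P1), the blocks fill an interval $[0,T_*)$ with $T_*\le T$. By (P2), $m$ is integrable there. So $C(t)$ has a Hausdorff limit at $T_*$, and we extend $C$ by this constant value. Furthermore,
$$\int\Phi(m)\le T\Phi(K_0)+44\sum_i\frac{\Phi(\sigma_i)}{\sigma_iN_i^\alpha}<\infty,$$
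because $(\log\sigma_i)/N_i$ is bounded. By (P3), each $i$ contributes at least $1/8$ to the length of $u$, which is therefore infinite on $[0,T_*)$. By Step 1, any solution on $[0,T]$ would coincide with $u$ on $[0,T_*)$. Hence there is none.

Each block will use finitely many new unit vectors $e_q$. We omit the block from the notation. Since $A$ is not Fredholm, its quadratic form has infimum zero on the unit sphere of every closed subspace of finite codimension. We can thus choose the vectors inductively so that, together with $e_0$, they are orthonormal and pairwise orthogonal for $\langle A\cdot,\cdot\rangle$, and so that
$$a_q:=\langle Ae_q,e_q\rangle\le\tfrac12a_0\,64^{-N}\tag{3.15}$$
in a block of order $N$. Let $X$ be the closed span of all these vectors, including $e_0$. We write $z_q=\langle z,e_q\rangle$, and for a cone $\mathcal K$ we put
$$\mathcal K^+=\{x\in H:\langle x,z\rangle\ge0\text{ for all }z\in\mathcal K\}.$$

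**Step 7. A deforming set: the case $\alpha=1$.** Index the vectors of a block by $Q=2^{-N}\mathbb Z\cap(0,1)$. Each $q\in Q$ is an odd multiple of $2^{-k}$ for a unique $k=k(q)\in\{1,\dots,N\}$. Put
$$r_0=0,\qquad r_j=2^{j-N-1}\quad(1\le j\le N+1),$$
$$\ell_q=2^{-k(q)}\ell,\qquad\Lambda_q=\frac{r_{k(q)+1}}{\ell_q}=4^{k(q)}2^N .$$
Then $1+\sum_{q\in Q}\Lambda_q\le16^N$, and $a_q\Lambda_q^2\le a_0/2$ by (3.15). Let
$$\mathcal K=\{z\in X:\ 0\le z_q\le\Lambda_qz_0\text{ for all indices }q\text{ of all blocks}\}.$$
The cone $\mathcal K^+$ contains $X^\perp$, $e_0$ and all the $e_q$.

*The polytope.* For $0\le j\le k(q)$, let $\delta_{j,q}$ be the distance from $q$ to $2^{-j}\mathbb Z\setminus\{q\}$, and let
$$\theta_{j,q}(\tau)=\big(1-2|\tau-q|/\delta_{j,q}\big)_+ .$$
This function equals $1$ at $q$ and vanishes on $2^{-j}\mathbb Z\setminus\{q\}$. For $\tau\in[0,1]$ and $0\le j\le N+1$, define
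$$p_j(\tau)=r_je_0+\sum_{q\in Q,\ k(q)\ge j}\ell_q\Big(1-\frac{r_j}{r_{k(q)+1}}\Big)\theta_{j,q}(\tau)\,e_q ,$$
$$\Delta(\tau)=\operatorname{conv}\{p_0(\tau),\dots,p_{N+1}(\tau)\}+\mathcal K^+ .$$
These sets are closed and convex. Since $\Delta(0)=\Delta(1)=\mathcal K^+$, consecutive blocks fit together.

We claim that every $p_j$, and hence $\Delta$, is $11\ell$-Lipschitz. The terms with $k(q)=j$ have disjoint supports and contribute at most $\ell^2$ to $\|p_j'(\tau)\|^2$. For the other terms, let $d=\operatorname{dist}(\tau,2^{-j}\mathbb Z)$. If $k(q)=k>j$ and $\theta_{j,q}(\tau)>0$, then $\delta_{j,q}/2<d<3\delta_{j,q}/2$. Consequently
$$|\tau-q|<d,\qquad2^{-k}\le\delta_{j,q}<2d,\qquad|\theta_{j,q}'(\tau)|\le3/d .$$
For each $k$ there are at most $2^kd+1\le3\cdot2^kd$ such indices $q$. Thus, for a.e. $\tau$,
$$\|p_j'(\tau)\|^2\le\ell^2+\sum_{2^{-k}<2d}3\cdot2^kd\;\frac{9\ell^24^{-k}}{d^2}\le109\,\ell^2,$$
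which proves the claim.

We now construct functions $\tau(t)$, $y(t)$ and $z(t)$ such that
$$-z\in{\rm N}_{\Delta(\tau)}(Az+y).\tag{3.16}$$
On each block, $\tau$ and $y$ will be Lipschitz and $z$ will be bounded and measurable. The function $y$ starts at $0$, is continuous across blocks, and is always a finite nonnegative combination of the $e_q$, $q\neq0$. Given (3.16), the function $u(t)=\int_0^tz$ solves (1.2) for
$$C(t)=\Delta(\tau(t))+Bu(t)-y(t).$$
This set contains $0$ at $t=0$ and has speed $m=11\ell\,\dot\tau+\|Bz-\dot y\|$. In each block, $\tau$ increases from $0$ to $1$ and pauses once at each $q\in Q$.

*Between pauses.* Keep $y$ constant and let $\dot\tau=\sigma/(22\ell)$. Choose $z$ to minimize on $\mathcal K$ the convex function
$$z\mapsto\tfrac12\langle Az,z\rangle+\langle y,z\rangle-\min_j\langle p_j(\tau),z\rangle .$$
Deleting the coordinates that belong to other blocks preserves $\mathcal K$ and does not increase this function. On the remaining finite-dimensional cone we have $\|z\|\le16^Nz_0$. There the function is at least $\frac12a_0z_0^2-z_0$, because $p_{N+1}=e_0$. So minimizers exist in this smaller cone. They form a uniformly bounded multifunction of $\tau$ with closed graph, and we take a Borel selection [4, Chapter III].

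The optimality condition on $\mathcal K$ reads $Az+y=p+x$. Here $p$ is a convex combination of the vertices minimizing $\langle p_j(\tau),z\rangle$, and $x\in\mathcal K^+$ is orthogonal to $z$. This is (3.16). It also gives
$$a_0z_0^2\le\langle Az+y,z\rangle\le\langle p_{N+1},z\rangle=z_0 .$$
Hence $\|z\|\le16^N/a_0\le\sigma/2$, and $m\le\sigma$. These phases last $22\ell/\sigma$ in total.

*The pause at $q$.* Let $k=k(q)$ and $v=e_0+\Lambda_qe_q\in\mathcal K$. We have $\langle v,p_j(q)\rangle=r_{k+1}$ for $j\le k$, and $\langle v,p_j(q)\rangle=r_j\ge r_{k+1}$ for $j>k$. So the minimum of $\langle v,\cdot\rangle$ on $\Delta(q)$ is $r_{k+1}$. Since $q\in2^{-k}\mathbb Z$, we also have
$$p_{k+1}(q)=r_{k+1}e_0,\qquad p_k(q)=\tfrac12(r_{k+1}e_0+\ell_qe_q).$$
During the pause, only the coordinate $y_q$ of $y$ moves. Starting from $y_q=0$, set
$$\zeta=\frac{\Lambda_q(\ell_q-y_q)}{a_0+a_q\Lambda_q^2},\qquad z=\zeta v,\qquad\dot y_q=\Lambda_q\zeta,$$
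and stop when $y_q=\ell_q/4$. This takes the time
$$(a_0+a_q\Lambda_q^2)\Lambda_q^{-2}\log\tfrac43\le\Lambda_q^{-2}=16^{-k}\ell .$$
The vector $w=Az+y$ satisfies $\langle v,w\rangle=r_{k+1}$ and $w_0=a_0\zeta\in[r_{k+1}/2,r_{k+1}]$. Therefore $w_0e_0+w_qe_q$ lies on the segment from $p_k(q)$ to $p_{k+1}(q)$. The rest of $w$ lies in $\mathcal K^+$. So $w\in\Delta(q)$ and (3.16) holds. Finally, $\|Az\|^2\le\langle Az,z\rangle\le\zeta\le1/a_0$, whence
$$m=\|\zeta e_0-Az\|\le K_0 .$$

There are $2^{k-1}$ indices with $k(q)=k$, so (P1) and (P2) hold. During the pause at $q$, the coordinate $\langle u,e_q\rangle$ increases by $\ell_q/4$. Since $\sum_{q\in Q}\ell_q/4=N\ell/8$, (P3) holds as well.

**Step 8. A translated cone: the case $\alpha=\frac12$.** Now each block lasts $\ell$, and its vectors are indexed by $q=1,\dots,N$. Put
$$\nu_q=2^q/\ell,\qquad b_q=(\nu_q^{-1}-a_q)/a_0,\qquad\delta=2\ell/\sigma .$$
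Then $b_q>0$ by (3.15), and $\nu_q\delta\le1$. With sums running over the indices of all blocks, let
$$\mathcal K=\Big\{z\in X:\ \Big(\sum b_qz_q^2\Big)^{1/2}\le z_0\Big\}.$$

Let $y_q$ vanish until its block begins. From then on, including after the end of that block, let it solve
$$\dot y_q+\nu_qy_q=g_q:=\frac\sigma{2\sqrt N}\mathbf 1_{[0,\delta]},$$
where time is counted from the beginning of the block. Then $0\le y_q\le\ell/\sqrt N$, and
$$\frac\ell{\sqrt N}e^{-\nu_qt}\le y_q(t)\le\frac\ell{\sqrt N}e^{1-\nu_qt}\qquad(t\ge\delta).\tag{3.17}$$
Put $y=\sum y_qe_q$ and $g=\sum g_qe_q$. Define $z\in\mathcal K$ by $z_q=\nu_qy_q$ and $z_0=(\sum b_qz_q^2)^{1/2}$. Only finitely many coordinates are nonzero at any time before $T_*$.

For $v\in\mathcal K$, the Cauchy–Schwarz inequality gives
$$\langle Az-y,v\rangle=a_0\Big(z_0v_0-\sum b_qz_qv_q\Big)\ge0,$$
with equality for $v=z$. Hence $-z\in{\rm N}_{\mathcal K^+}(Az-y)$. So $u(t)=\int_0^tz$ solves (1.2) for
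$$C(t)=\mathcal K^++f(t),\qquad f=Bu+y .$$

The equality case also gives $\langle Az,z\rangle=\sum\nu_qy_q^2$. The current block contributes at most $2^N\ell\le1$ to this sum. By (3.17), each completed block contributes at most its size. Thus $\langle Az,z\rangle\le2$. Since $\dot f=z_0e_0-Az+g$, we obtain
$$m=\|\dot f\|\le\sqrt{2/a_0}+\sqrt2+\|g\|\le K_0+\tfrac\sigma2\mathbf 1_{[0,\delta]},$$
which proves (P2).

The $N$ intervals $(1/\nu_q,2/\nu_q)$ are disjoint and contained in $[\delta,\ell]$. By (3.17), the integral of $z_q$ over the $q$-th interval is at least $(e^{-1}-e^{-2})\ell/\sqrt N$. Summing over $q$ gives (P3). This finishes the proof of Theorem 3.1. ∎

Taking $\Phi(\sigma)=\sigma$ in (iii), we obtain the answer to the question of the introduction.

**Corollary 3.2.** *Assume $(\mathcal{SP}_1)$. Problem (1.2) has a solution for all data satisfying $(\mathcal{SP}_2)$ if and only if $A+B$ is coercive and $A$ is zero or Fredholm. The solution is then unique.*

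## 4 Application to a quasistatic frictional contact problem

We consider the evolution variational inequality of [1], now with degenerate viscosity and time-dependent friction. The problem is to find $u\in W^{1,1}(0,T;H)$ such that $u(0)=u_0$ and, for a.e. $t$, $\dot u(t)\in\mathcal K$ and
$$a(\dot u,v-\dot u)+b(u,v-\dot u)+j(t,v)-j(t,\dot u)\ge\langle f(t),v-\dot u\rangle\quad\text{for all }v\in\mathcal K.\tag{4.1}$$
We make the following assumptions.

$(\mathcal{VI}_1)$ $\mathcal K$ is a nonempty closed convex cone of $H$.

$(\mathcal{VI}_2)$ The bilinear forms $a$ and $b$ are continuous, symmetric and positive semidefinite, and $a+b$ is coercive.

$(\mathcal{VI}_3)$ Each $j(t,\cdot):\mathcal K\to\mathbb R$ is convex, positively homogeneous and Lipschitz. There is a nonnegative $m_j\in L^1(0,T)$ with $|j(t,v)-j(s,v)|\le\|v\|\int_s^tm_j$ for $s\le t$ and $v\in\mathcal K$.

$(\mathcal{VI}_4)$ $f\in W^{1,1}(0,T;H)$, and $b(u_0,v)+j(0,v)\ge\langle f(0),v\rangle$ for all $v\in\mathcal K$.

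Let $A$ and $B$ be the operators of $a$ and $b$. Let $J_t$ be the extension of $j(t,\cdot)$ by $+\infty$ outside $\mathcal K$. The following reformulation is that of [1, Section 4], applied at each time.

**Proposition 4.1.** *Under $(\mathcal{VI}_1)$–$(\mathcal{VI}_4)$, problem (4.1) is equivalent to (1.2) with $C(t)=f(t)-\partial J_t(0)$. Assumption $(\mathcal{SP}_2)$ holds with $m=\|\dot f\|+m_j$.*

*Proof.* Inequality (4.1) says that $f-A\dot u-Bu\in\partial J_t(\dot u)$. The function $J_t$ is the support function of the nonempty closed convex set $\partial J_t(0)$. The inclusion is therefore equivalent to $\dot u\in{\rm N}_{\partial J_t(0)}(f-A\dot u-Bu)$, which is (1.2). Comparison of the support functions gives $d_H(\partial J_t(0),\partial J_s(0))\le\int_s^tm_j$. The inequality in $(\mathcal{VI}_4)$ means that $Bu_0\in C(0)$. ∎

**Corollary 4.2.** *Under $(\mathcal{VI}_1)$–$(\mathcal{VI}_4)$, problem (4.1) has a unique solution in each of the following cases:*

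- (a) *$\|\dot f\|+m_j\in L\log L$;*
- (b) *$j$ does not depend on $t$ and $\|\dot f\|\in L(\log L)^{1/2}$;*
- (c) *$A=0$ or $A$ is Fredholm.*

*For every pair $(a,b)$ satisfying $(\mathcal{VI}_2)$ but not* (c), *conditions* (a) *and* (b) *are optimal in the sense of Theorem 3.1*(iii). *For* (b), *this is already true with $j=0$.*

*Proof.* Existence and uniqueness follow from Proposition 4.1 and Theorem 3.1. The example of Step 7 is of the form (4.1), with the cone $\mathcal K$ defined there, $f=Bu-y$, and
$$j(t,v)=\max_i\langle-p_i(\tau(t)),v\rangle\qquad(t<T_*).$$
This functional vanishes on $\mathcal K$ at the ends of each block, and we extend it by zero for $t\ge T_*$. The example of Step 8 corresponds to $j=0$. Undoing the normalization of Step 1 preserves the form (4.1). ∎

**Example 4.3. Antiplane contact of a partly viscous cylinder.** We use the model of [14], as in [1]. The cross section is a bounded connected Lipschitz domain $\Omega\subset\mathbb R^2$. Its boundary is divided into a clamped part $\Gamma_1$ of positive length, a loaded part $\Gamma_2$, and a part $\Gamma_3$ subject to Tresca friction. Take $\mathcal K=H=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$ and
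$$a(u,v)=\int_\Omega\eta\,\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega\kappa\,\nabla u\cdot\nabla v,$$
$$j(t,v)=\int_{\Gamma_3}g(t)|v|,\qquad\langle f(t),v\rangle=\int_\Omega f_0(t)v+\int_{\Gamma_2}f_2(t)v .$$
The usual theory takes the viscosity either uniformly positive or identically zero [1, 5, 14]. We assume only
$$\eta,\kappa\in L^\infty(\Omega),\qquad\eta\ge0,\quad\kappa\ge0,\qquad\operatorname*{ess\,inf}_\Omega(\eta+\kappa)>0.\tag{4.2}$$
The body may thus contain elastic, viscoelastic and purely viscous regions of arbitrary measurable shape. Let $f_0$, $f_2$ and $g\ge0$ be of class $W^{1,1}$ in time, with values in $L^2(\Omega)$, $L^2(\Gamma_2)$ and $L^2(\Gamma_3)$ respectively. Put
$$m_*=\|\dot f_0\|_{L^2(\Omega)}+\|\dot f_2\|_{L^2(\Gamma_2)}+\|\dot g\|_{L^2(\Gamma_3)} .$$

**Corollary 4.4.** *Assume (4.2) and the compatibility inequality in $(\mathcal{VI}_4)$. The contact problem has a unique solution if $m_*\in L\log L$. When $g$ is constant in time, $m_*\in L(\log L)^{1/2}$ is enough.*

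*Proof.* By (4.2) and Poincaré's inequality, $a+b$ is coercive. By the trace theorem, $(\mathcal{VI}_3)$ holds, and $\|\dot f\|+m_j$ is bounded by a constant multiple of $m_*$. Apply Corollary 4.2. ∎

**Remark 4.5.** If $\eta$ vanishes on a nonempty open set but not almost everywhere, then $A$ is nonzero and has infinite-dimensional kernel. A viscoelastic body with an elastic inclusion therefore falls in the non-Fredholm case. The optimality in Corollary 4.2 concerns the whole class (4.1) with these forms $a$ and $b$. We do not claim it for the particular Tresca functional of Example 4.3.
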